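# How Fast Do Early Exits Reach the Turnpike? – Sharp Rates and Exit Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Jointly trained early-exit ResNets have a loss turnpike whenever some reference network achieves loss of order $e^{-\lambda k}$ at depth $k$. The known bound allows order $1/\varepsilon$ exits with loss above $\varepsilon$, and it is the same for all exit placements. We ask whether the trained network inherits the exponential decay of the reference. We answer this for ReLU networks that retain access to their input, including densely connected networks.

With evenly spaced exits the answer is no. The worst-case training loss at depth $k$ is $\exp(-(1+o(1))\sqrt{2\lambda k})$, whatever the spacing. For a general placement, a uniform exponential turnpike holds if and only if the largest gap between exits grows in proportion to the depth. Exits at the powers of two reach every small loss level within asymptotically four times the reference depth, and no placement achieves a smaller factor. The lower bounds hold on finite datasets, for unrestricted real weights, and for every nearly optimal network of every sufficiently large depth.

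## 1 Introduction

Early-exit networks attach classifiers to hidden layers and are commonly trained on the sum of the resulting losses (Lee et al., 2015; Teerapittayanon et al., 2016). Püttschneider et al. (2026) read this objective as an optimal control problem. They assume that *some* network has exit losses at most $\beta e^{-\lambda k}$. They conclude that the *trained* network has $O(1/\varepsilon)$ exits with loss above $\varepsilon$, regardless of its depth and of where the exits are placed.

There is an exponential gap between this assumption and this conclusion. The reference network reaches loss $\varepsilon$ after about $\lambda^{-1}\log(1/\varepsilon)$ blocks, whereas the trained network is allowed order $1/\varepsilon$ exits. Classical turnpike theorems turn suitable controllability estimates into exponential convergence of optimal trajectories (Damm et al., 2014; Esteve-Yagüe et al., 2022). One might therefore expect the gap to be an artifact of the proof.

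We show that most of the gap can be closed and that the rest is caused by the exits themselves. Suppose that a network has reached loss $e^{-Y}$. If it can still read its input, it may keep its prediction and start the reference network from scratch, which pays off after $Y/\lambda$ blocks. The joint objective prefers any alternative that keeps gaining a factor $e$ in slightly fewer blocks, even if that alternative builds no reusable features. Adding these waiting times up to $Y=\log(1/\varepsilon)$ suggests the depth $\log^2(1/\varepsilon)/(2\lambda)$. We prove that this is the exact worst case. The main difficulty is to find data on which no ReLU network has a better option.

Our contributions, summarized in Table 1, are:

- A stretched-exponential loss turnpike for evenly spaced exits, with constants independent of the dataset size and the backbone depth.
- A matching lower bound, including the constant $\sqrt{2\lambda}$ in the exponent.
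- Upper and lower bounds for every exit placement, which characterize the placements with an exponential turnpike.
- The worst-case depth $\Theta(\log^2 D)$ for fitting $D$ samples with evenly spaced exits, and the optimality of exits at the powers of two.

| Exit placement | Loss at exit $k$ | Depth to reach loss $\varepsilon$ |
|---|---|---|
| Reference network (assumed) | $O(e^{-\lambda k})$ | $\le\lambda^{-1}\log(\beta/\varepsilon)+1$ |
| Every $M$ blocks, previous bound | | $O(1/\varepsilon)$ |
| Every $M$ blocks | $\exp(-(1+o(1))\sqrt{2\lambda k})$ | $(1+o(1))\log^2(1/\varepsilon)/(2\lambda)$ |
| $\lfloor j^p\rfloor$ with $p>2$ | $\exp(-(1+o(1))\lambda p\,k^{1-1/p})$ | $\Theta(\log^{p/(p-1)}(1/\varepsilon))$ |
| $0,1,2,4,8,\dots$ | $\exp(-(1+o(1))\lambda k/2)$ | $\le(4+o(1))\lambda^{-1}\log(1/\varepsilon)$ |

*Table 1: Worst-case behavior of joint training as the optimization error tends to zero.*

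## 2 Preliminaries

We first fix the architectures and recall the known turnpike bound.

### 2.1 Early-Exiting ResNets with Input Access

A dataset consists of $D$ labeled samples from $C$ classes. Every block has $r\ge1$ hidden units with activation $\sigma(z)=\max\{0,z\}$, and $\hat y_k\in\mathbb R^C$ denotes the logits after $k$ blocks. All matrices and biases are trainable. Our results hold for each of the following architectures.

**(D) Dense connections** (Huang et al., 2017, 2018). New features are appended to the state:
$$x_0=x,\qquad x_{k+1}=\big(x_k,\ \sigma(A_kx_k+b_k)\big),\qquad \hat y_k=T_kx_k .$$

**(W) Wide residual state.** This is the fully connected ResNet of Püttschneider et al. (2026), with $A_k\in\mathbb R^{r\times d}$ and state dimension $d\ge D$:
$$x_0=Ex,\qquad x_{k+1}=x_k+W_k\sigma(A_kx_k+b_k),\qquad \hat y_k=T_kx_k .$$

**(I) Input skip connections.** The state has a fixed dimension $d\ge C+2$, and blocks and exits may read the input:
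$$x_0=Ex,\qquad x_{k+1}=x_k+W_k\sigma(A_kx_k+A_k'x+b_k),\qquad \hat y_k=T_kx_k+T_k'x .$$

A *placement* is an infinite set $\mathcal K\subseteq\{0,1,2,\dots\}$ containing $0$. A network with $N$ blocks has early exits at $\mathcal K_{\mathcal O}=\mathcal K\cap[0,N-1]$ and a final output at $N$. Let $\mathcal L_k$ be the average cross-entropy of $\hat y_k$ on the dataset. For $0<\gamma\le1$, the joint training objective is
$$J_N=\gamma\sum_{k\in\mathcal K_{\mathcal O}}\mathcal L_k+\mathcal L_N .$$
The infimum need not be attained. A network is *$\delta$-suboptimal* if $J_N\le\inf J_N+\delta$.

### 2.2 The Loss Turnpike

Fix $\beta>0$ and $\rho=e^{-\lambda}\in(0,1)$.

**Assumption 2.1 (Exponential reference).** Some infinitely deep network of the given architecture, with an exit after every block, has training losses $\tilde{\mathcal L}_k\le\beta\rho^k$ for all $k\ge0$. In architecture (I), this network has state dimension $d-C$.

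Apart from the $C$ spare coordinates in (I), this is the assumption of Püttschneider et al. (2026). Let $\hat{\mathcal Q}_\varepsilon=\{k\in\mathcal K_{\mathcal O}\cup\{N\}:\mathcal L_k>\varepsilon\}$. Their loss turnpike theorem states that every $\delta$-suboptimal network satisfies
$$\#\hat{\mathcal Q}_\varepsilon\le\frac1{\gamma\varepsilon}\Big(\frac{\gamma\beta}{1-\rho}+\beta+\delta\Big).\tag{1}$$
This bound remains of order $1/\varepsilon$ when $\delta\to0$.

Below, constants may depend on $\beta,\rho,\gamma,r$, on a stated spacing $M$ or tolerance $\zeta$, and in architecture (I) on $d$. They do not depend on the dataset, its input dimension, $N$ or $\delta$. Logarithms are natural unless a base is shown.

## 3 Sharp Turnpike Rates for Early-Exiting

Section 3.1 derives the inequality behind all our upper bounds. Section 3.2 treats evenly spaced exits, and Section 3.3 treats arbitrary placements.

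### 3.1 Restarting a Trained Network

Put $\omega_k=1$ for $k\in\mathcal K_{\mathcal O}$, $\omega_N=1/\gamma$, and $\omega_k=0$ otherwise. For an exit $t$, the cost-to-go in excess of the optimization error is
$$V_t=\sum_{k\ge t}\omega_k\mathcal L_k-\frac\delta\gamma .$$
Let $\beta_0=\beta$ in architectures (D) and (W), and $\beta_0=\beta\rho^{-2d}$ in (I).

**Lemma 3.1 (Restart inequality).** Under Assumption 2.1, every $\delta$-suboptimal network satisfies
$$V_t\le\sum_{k\ge t}\omega_k\min\{\mathcal L_t,\ \beta_0\rho^{k-t}\}\qquad\text{for all }t\in\mathcal K_{\mathcal O}.\tag{2}$$

The proof, in Appendix A, keeps the first $t$ blocks and replaces the rest by the reference network.

### 3.2 Evenly Spaced Exits

**Theorem 3.2 (Stretched-exponential turnpike).** Let $\mathcal K=\{0,M,2M,\dots\}$ and $\zeta\in(0,1)$. There is a constant $c$ such that, under Assumption 2.1, every $\delta$-suboptimal network of any depth satisfies
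$$\sum_{k'\in\mathcal K_{\mathcal O}\cup\{N\},\ k'\ge k}\mathcal L_{k'}\ \le\ \frac\delta\gamma+c\,\exp\!\big(-(1-\zeta)\sqrt{2\lambda k}\big)\qquad\text{for all }k\in\mathcal K_{\mathcal O}.$$
In particular, as $\varepsilon\to0$,
$$\#\hat{\mathcal Q}_\varepsilon\le(1+o(1))\frac{\log^2(1/\varepsilon)}{2\lambda M}+\frac{\delta}{\gamma\varepsilon}.\tag{3}$$

*Proof sketch.* By (2), $V_t$ is at most about $\mathcal L_t\log(1/V_t)/(\lambda M)$. Since $V_{t+M}=V_t-\mathcal L_t$, the quantity $\log^2(1/V_t)$ grows by at least about $2\lambda M$ per exit. The full proof is in Appendix B. ∎

In (3), only the optimization error contributes a term of order $1/\varepsilon$. The next result shows that both the square root and its constant are optimal.

**Theorem 3.3 (Sharpness).** Let $\mathcal K=\{0,M,2M,\dots\}$ and $\zeta>0$. There is a constant $c$ with the following property. For every sufficiently large integer $K$ and every $D\ge e^{c\sqrt K}$, there is a binary dataset of size $D$ that satisfies Assumption 2.1 and on which
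$$\mathcal L_k\ge\exp\!\big(-\sqrt{2\lambda k}-\zeta\sqrt K\big)\qquad\text{for all exits }k\le K.$$
This holds for every $N\ge K+2$ and every $\delta$-suboptimal network with $\delta\le\gamma\exp(-\sqrt{2\lambda K}-\zeta\sqrt K)$.

*Proof sketch.* The samples come in many types of decreasing frequency, and each label is encoded twice. The first code can be read with one hidden unit per type. The second requires features that are shared between types, and it provides the exponential reference.

Both codes are hidden in Gaussian noise. The first $k$ blocks see only $rk$ linear forms of the noisy coordinates, so the two codes compete for dimensions. We choose the frequencies so that investing in the second code always costs more than the whole remaining loss of reading the first. The full proof is in Appendix C. ∎

### 3.3 The Largest Gap Governs the Rate

For an exit $k\in\mathcal K$ with $k>0$, let $\Delta(k)$ be the largest distance between consecutive elements of $\mathcal K\cap[0,k]$.

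**Theorem 3.4 (Arbitrary placements).** There are constants $c_1,c_2,c_3>0$ such that the following hold for every placement $\mathcal K$.

(i) Under Assumption 2.1, every $\delta$-suboptimal network satisfies, for all $k\in\mathcal K_{\mathcal O}$ with $k\ge2$,
$$\sum_{k'\in\mathcal K_{\mathcal O}\cup\{N\},\ k'\ge k}\mathcal L_{k'}\le\frac\delta\gamma+c_1\exp\!\Big(-\max\Big\{\lambda\Delta(k),\ c_2\sqrt{k/\log k}\Big\}\Big).$$

(ii) For every sufficiently large $K\in\mathcal K$, put
$$\varepsilon_K=\exp\!\big(-\lambda\Delta(K)-c_3\sqrt{K\log K}\big).$$
There is a binary dataset satisfying Assumption 2.1 on which $\mathcal L_k\ge\varepsilon_K$ for all exits $k\le K$. This holds for every $N\ge K+2$ and every $\delta$-suboptimal network with $\delta\le\gamma\varepsilon_K$.

The two parts are proved in Appendices B and C. They determine the worst-case exponent up to a factor $O(\log k)$ for every placement. If $\Delta(k)/\sqrt{k\log k}\to\infty$, the exponent is $(1+o(1))\lambda\Delta(k)$. In that regime, the trained network is only guaranteed the progress that the reference makes within one unsupervised stretch of blocks.

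## 4 Implications for Exit Design

### 4.1 When Is the Training Set Classified Correctly?

An output *fits* the dataset if the true class has the strictly largest logit on every sample. This holds whenever its loss is below $(\log2)/D$. The reference network therefore fits the data at depth $\lambda^{-1}\log D+O(1)$, while (1) guarantees depth $O(D)$ for the trained network.

**Corollary 4.1 (Accuracy turnpike).** Let $\mathcal K=\{0,M,2M,\dots\}$ and $\delta\le\gamma/(2D)$. Under Assumption 2.1, all outputs of a $\delta$-suboptimal network beyond depth $(1+o(1))\log^2D/(2\lambda)$ fit the dataset.

Conversely, there is $c>0$ such that for every large $D$ some dataset of size $D$ satisfies Assumption 2.1 and has the following property. For all $N\ge c\log^2D+2$, no exit of depth at most $c\log^2D$ of any $\delta$-suboptimal network fits it.

*Proof.* Beyond the stated depth, Theorem 3.2 bounds the loss by $\frac1{2D}+\frac1{10D}<\frac{\log2}D$.

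For the converse, apply Theorem 3.3 with $\zeta=1$ and $K=\lfloor c\log^2D\rfloor$. Its conditions on $D$ and $\delta$ hold if $c$ is small. If an exit $k\le K$ fitted the data, scaling up its head would make $\mathcal L_k$ arbitrarily small and leave all other losses unchanged. The result would still be $\delta$-suboptimal, contradicting Theorem 3.3. ∎

### 4.2 Which Placements Give an Exponential Turnpike?

A placement has a *uniform exponential turnpike* if there are $c,c'>0$ such that $\mathcal L_k\le\delta/\gamma+ce^{-c'k}$. This must hold at every early exit of every $\delta$-suboptimal network, on all datasets satisfying Assumption 2.1.

**Corollary 4.2.** A placement has a uniform exponential turnpike if and only if $\liminf_{k\in\mathcal K,\,k\to\infty}\Delta(k)/k>0$.

*Proof.* Sufficiency follows from Theorem 3.4(i), together with (2) for the first exits. For necessity, let $\delta\to0$ in Theorem 3.4(ii). This gives $\varepsilon_K\le ce^{-c'K}$, and hence $\lambda\Delta(K)\ge c'K-o(K)$. ∎

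Removing exits can thus change the rate at the remaining ones. Take the dataset of Theorem 3.3 with $M=1$ and $K$ a power of two, and let $\delta\to0$. Supervising every block forces $\mathcal L_K\ge e^{-O(\sqrt K)}$. Supervising only the depths $0,1,2,4,\dots$ gives $\mathcal L_K=O(e^{-\lambda K/2})$ on the same data.

### 4.3 Which Placement Is Best?

A placement has *overhead* $\Gamma$ if the following holds for all small $\varepsilon>0$ and all datasets satisfying Assumption 2.1. For all large $N$ and all small $\delta>0$, every $\delta$-suboptimal network has an exit $k\le\Gamma\lambda^{-1}\log(1/\varepsilon)$ with $\mathcal L_k\le\varepsilon$.

**Corollary 4.3 (Powers of two are optimal).** The placement $\{0,1,2,4,8,\dots\}$ has overhead $\Gamma$ for every $\Gamma>4$. No placement has overhead $\Gamma<4$.

*Proof.* For the powers of two, $\Delta(k)=k/2$ when $k\ge2$. Let $\delta\le\gamma\varepsilon/2$. By Theorem 3.4(i), every exit $k\ge2\lambda^{-1}\log(2c_1/\varepsilon)$ has loss at most $\varepsilon$. The first such exit is at most twice this number.

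Now suppose that $\mathcal K$ has overhead $\Gamma<4$, and let $K^+$ be the exit following $K$. Theorem 3.4(ii), applied with $\varepsilon=\varepsilon_K/2$, gives $K^+\le\Gamma\Delta(K)+o(K)$. Hence there is $\Gamma'<4$ with $K^+\le\Gamma'\Delta(K)$ for all large $K\in\mathcal K$. In particular, $\Delta$ is unbounded.

Let $k_1<k_2<\cdots$ be the exits at which $\Delta$ strictly increases. Applying the last inequality to the exit preceding $k_{i+1}$ gives, for large $i$,
$$k_{i+1}\le\Gamma'\Delta(k_i)\le\Gamma'(k_i-k_{i-1}).$$
The ratios $q_i=k_{i+1}/k_i>1$ then satisfy $q_i\le\Gamma'(1-1/q_{i-1})\le(\Gamma'/4)\,q_{i-1}$. So $q_i\to0$, a contradiction. ∎

## 5 Related Work

**Early-exit and anytime networks.** Huang et al. (2018) observed that early classifiers can degrade later ones and used dense connections to reduce this effect. Theorem 3.3 shows that interference persists under dense connections and global optimization. Hu et al. (2019) found experimentally that constant loss weights give comparatively high training losses at late exits. They proposed adaptive weights and ensembles of exponentially increasing depth.

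Doubling and the constant four are classical for schedules of separate computations (Russell and Zilberstein, 1991; Zilberstein et al., 2003). The final recurrence in Corollary 4.3 is the standard one from that setting. Our contribution there is Theorem 3.4(ii), which shows that jointly trained networks obey the same recurrence although they may share all features between exits.

**Turnpikes in deep learning.** The closest work is Püttschneider et al. (2026), whose objective, assumption and turnpike notion we adopt. Earlier depth bounds appear in Faulwasser et al. (2024) and Püttschneider et al. (2025). Esteve-Yagüe et al. (2022) prove an exponential turnpike for tracking problems when the control needed to reach the target is linearly bounded by the distance to it. Deducing decay by comparing the cost-to-go with the stage cost is standard in predictive control (Grüne and Pannek, 2017), and our upper bounds follow that pattern. In our setting the comparison loses a logarithm, and the lower bounds show that this loss is unavoidable.

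**Min-sum ordering.** The joint objective resembles min-sum set cover (Feige et al., 2004). Zhang and Cao (2026) show that an optimal min-sum cover is longer than a minimum cover by at most a factor logarithmic in the number of hyperedges, and that such a factor can occur. This is a combinatorial relative of Corollary 4.1. In set cover, the instance prescribes the available moves. Here we may choose only the data, and must exclude every real-weight network.

## 6 Conclusion

We determined how much of an achievable exponential loss decay survives joint training in networks with input access. Evenly spaced exits turn the exponent $\lambda k$ into $\sqrt{2\lambda k}$ in the worst case. A linear exponent is guaranteed exactly when the unsupervised stretches grow in proportion to the depth, and exits at the powers of two are optimal. It would be interesting to obtain the same classification for adaptive loss weights and for the solutions found by gradient methods.

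## Overview of Appendix

- Appendix A: Relations between the architectures, and the restart inequality
- Appendix B: Proofs of the upper bounds
- Appendix C: Proofs of the lower bounds
- Appendix D: Scope and limitations

## A Architectures and Restarts

**Lemma A.1 (Simulation).** The outputs of every network of type (W) or (I) are computed by a network of type (D) with the same $r$. Conversely, on a dataset of size $D\le d$, the outputs of every network of type (D) are computed by one of type (W).

*Proof.* In (W) and (I), the state is a linear function of the input and of the earlier hidden units. This gives the first claim.

For the second, identify each scalar feature with its vector of values in $\mathbb R^D$. Let $E$ store a basis of the span of the input coordinates and set the other state coordinates to zero. Inductively, the state stores a basis of the span of all dense features so far. The next block can then compute the same $r$ hidden units, and it writes those that enlarge the span into unused coordinates. At most $D$ coordinates are ever used, and every dense head is a linear function of them. ∎

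Thus (D) and (W) have the same attainable loss sequences, and it suffices to treat (D) and (I).

**Proof of Lemma 3.1.** We construct a network with the same losses before depth $t$ and with loss at most $\min\{\mathcal L_t,\beta_0\rho^{k-t}\}$ at each output $k\ge t$. Comparing objectives and dividing by $\gamma$ then gives (2).

In (D), keep the first $t$ blocks and append the blocks of the reference network, which read only the input and one another. At depth $k\ge t$, both $\hat y_t$ and output $k-t$ of the reference are linear in the state. Use the one with the smaller loss.

In (I), choose $Q\in\mathbb R^{d\times(d-C)}$ with orthonormal columns in $\ker T_t$. After depth $t$, let all blocks write into the range of $Q$. Then $T_tx_k+T_t'x=\hat y_t$ remains available.

We simulate the reference in the coordinates $Q^\top x_k$, which must first be set to its initial state $\tilde Ex$. For coordinate $i$, consider the discrepancy $z=[\tilde Ex-Q^\top x_k]_i$. One block adds $Qe_i\sigma(z)$, after which the discrepancy is $z'=\min\{z,0\}$. A second block adds $-Qe_i\sigma(-z')$, after which it is zero. The initialization takes at most $2d$ blocks.

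During the initialization, output $0$ of the reference is available because it is linear in $x$. So a loss of at most $\beta\rho^{k-t-2d}$ is available at every $k\ge t$. Again use the better of the two outputs. ∎

## B Upper Bounds

Let $\bar V=\beta_0\big(\frac1{1-\rho}+\frac1\gamma\big)$. For every integer $B\ge0$, inequality (2) gives
$$V_t\le\mathcal L_t\sum_{t\le k<t+B}\omega_k+\bar V\rho^B.\tag{4}$$
In particular $V_t\le\bar V$. If $t'$ is the early exit following $t$, then $V_{t'}=V_t-\mathcal L_t$. Since $\omega_N\ge1$, it suffices in both theorems to bound $V_k$.

**Proof of Theorem 3.2.** Write $\log^+=\max\{\log,0\}$. At most $\log^+(\beta_0/\mathcal L_t)/(\lambda M)+1$ early exits $k\ge t$ satisfy $\beta_0\rho^{k-t}>\mathcal L_t$. The other early exits contribute at most $\mathcal L_t/(1-\rho)$ to (2). Hence
$$V_t\le\mathcal L_t\Big(\frac{\log^+(\beta_0/\mathcal L_t)}{\lambda M}+c_0\Big),\qquad c_0=1+\frac1{1-\rho}+\frac1\gamma .$$

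Fix an exit $k$ with $V_k>0$, as otherwise there is nothing to prove. For exits $t\le k$ put $Y_t=\log(\bar V/V_t)\ge0$. For exits $t<k$ put $q_t=V_t/\mathcal L_t$, which exceeds $1$ because $V_{t+M}>0$. Since $\beta_0\le\bar V$,
$$q_t\le\frac{Y_t+\log q_t}{\lambda M}+c_0 .$$
Let $\theta=(1-\zeta)^{-2}$. The function $\log q/(\lambda M)-(1-1/\theta)q$ is bounded above on $q\ge1$. Therefore $q_t\le\theta(Y_t+c')/(\lambda M)$ for a constant $c'>0$.

Next, $Y_{t+M}=Y_t-\log(1-1/q_t)\ge Y_t+1/q_t$, so
$$(Y_{t+M}+c')^2\ge(Y_t+c')^2+\frac{2\lambda M}\theta .$$
Summing over the exits $t<k$ gives $Y_k+c'\ge\sqrt{2\lambda k/\theta}$. This is the first claim, with $c=\bar Ve^{c'}$.

For (3), let $k$ be the first multiple of $M$ at which the exponential term is at most $\varepsilon$. There are at most $k/M$ early exits before $k$. At most $\delta/(\gamma\varepsilon)+1$ of the other outputs have loss above $\varepsilon$. Since $\zeta$ is arbitrary, (3) follows. ∎

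**Proof of Theorem 3.4(i).** Write $\Delta=\Delta(k)$, and let $t<t'\le k$ be consecutive exits with $t'-t=\Delta$. By (4) with $B=\Delta$,
$$V_k\le V_{t'}=V_t-\mathcal L_t\le\bar V\rho^{\Delta}.$$

It remains to prove the bound with exponent $c_2\sqrt{k/\log k}$, where we take $c_2\le\lambda$. Put $B=\lceil\sqrt{k/\log k}\,\rceil\ge2$. By the bound just proved, we may assume $\Delta\le B$.

For $0\le i<\lfloor k/B\rfloor$, the window $I_i=[iB,(i+1)B)$ contains a number $\nu_i\in[1,B]$ of exits. Put $Z_t=\max\{V_t-\bar V\rho^B,0\}$. If $t\in I_i$ is an exit and $i+1<\lfloor k/B\rfloor$, then (4) gives $Z_t\le(\nu_i+\nu_{i+1})\mathcal L_t$. Passing all exits in $I_i$ therefore multiplies $Z$ by at most $\exp(-\nu_i/(\nu_i+\nu_{i+1}))$.

This factor is at most $e^{-1/3}$ if $\nu_{i+1}\le2\nu_i$. Because $1\le\nu_i\le B$, that happens at least once among any $\lceil\log_2B\rceil$ consecutive indices. Hence
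$$V_k\le\bar V\rho^B+\bar V\exp\Big(-\frac13\Big\lfloor\frac{\lfloor k/B\rfloor-1}{\lceil\log_2B\rceil}\Big\rfloor\Big).$$
Both terms are $O(\exp(-c_2\sqrt{k/\log k}))$ for a small enough $c_2>0$. ∎

## C Lower Bounds

Both lower bounds follow from one proposition, which realizes a prescribed loss profile.

Fix a placement $\mathcal K$ and an integer $K\ge1$. Put
$$m=r(K+2),\qquad s=\lceil\log_2m\rceil\ge2 .$$
Consider *masses* $p_1\ge\dots\ge p_m>0$ and integer *delays* $1\le B_1\le\dots\le B_m$. Let $G$ be the number of distinct delays, and put
$$n_j=rB_j+s,\qquad n=n_m,\qquad S(a)=\sum_{a<j\le m}p_j .$$
We impose two conditions. The first produces the reference network, and the second makes it unprofitable.

**(R)** For all $j$, we have $2mp_j\le\min\{\beta,1\}\,\rho^{B_j+s+G}$.

**(T)** For all $j$ and all integers $t\ge0$ with $t+B_j\le K$,
$$\sum_{k\in\mathcal K\cap[t,\,t+B_j)}\max\Big\{S(rk),\ \big(1-\tfrac1m\big)\max\{S(rt),p_j\}\Big\}\ \ge\ \sum_{k\in\mathcal K,\ k\ge t}S(rk)+p_m .$$

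**Proposition C.1 (Realization).** Suppose that (R) and (T) hold. There is $D_0$ with $\log D_0=O(n+\log(1/p_m))$ such that, for each $D\ge D_0$, some binary dataset of size $D$ satisfies Assumption 2.1 and has the following property. If $N\ge K+2$ and $\delta\le\gamma p_m/2$, then every $\delta$-suboptimal network has $\mathcal L_k\ge S(rk)/2$ at all exits $k\le K$.

We prove this in Sections C.1–C.5 and apply it in Section C.6.

### C.1 The Data Distribution

Labels $y\in\{\pm1\}$ are uniform. The *score* $f$ of an output is the logit of class $+1$ minus that of class $-1$. Its loss is $\ell(yf)$, where $\ell(a)=\log(1+e^{-a})$.

An input has the form $x=(x_{\mathrm e},\chi,\xi,z)$, with $x_{\mathrm e}\in\mathbb R$, $\chi\in\mathbb R^m$, $\xi\in\mathbb R^n$ and $z=(v,u)\in\mathbb R^m\times\mathbb R^n$. Let $g$ be a standard Gaussian vector in $\mathbb R^{m+n}$. For $\tau>0$, define a distribution $P_\tau$ as follows, with all random choices independent.

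With probability $1-S(0)$ the sample is *easy*. Then $x_{\mathrm e}=y$, $\chi=0$, $\xi=0$ and $z=g$. Note that $S(0)\le1/2$ by (R).

With probability $p_j$ the sample has *type* $j$. Then $x_{\mathrm e}=0$, $\chi=e_j$, and $\xi$ is uniform on $\{\pm1\}^{n_j}\times\{0\}^{n-n_j}$. We call $\alpha=(j,\xi)$ its *address*. Define
$$\mathcal P_\alpha=\operatorname{span}\{(e_j,0),(0,\xi)\},\qquad \nu_\alpha=(e_j,\ \xi/n_j),$$
let $\Pi_\alpha$ be the orthogonal projection onto $\mathcal P_\alpha^\perp$, and set
$$z=\Pi_\alpha g+\tau y\,\nu_\alpha .$$
A sample of type $j$ thus carries its label twice:
$$v_j=\tau y\qquad\text{and}\qquad\langle\xi,u\rangle=\tau y.\tag{5}$$

### C.2 Two Explicit Networks

Fix a finite sample from $P_\tau$. Let $\hat S(a)$ be the fraction of its samples that have a type $j>a$.

**Lemma C.2.** In each architecture, the following hold.

(i) For $N\ge K+2$, we have $\inf J_N\le\gamma\log2\sum_{k\in\mathcal K}\hat S(rk)$.

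(ii) If (R) holds and $\hat S(a)\le2S(a)$ for all $a$, then Assumption 2.1 holds.

*Proof.* One hidden unit can switch a bounded feature $F$ on or off. If $b\in\{0,1\}$ is a linear function of the input and $|F|\le R$ on the sample, then
$$\sigma\big(F+R(2b-1)\big)-Rb=bF.\tag{6}$$

(i) Let the $j$-th hidden unit implement (6) with $F=v_j$ and $b=\chi_j$, for $j\le m$. At depth $k$, use the score
$$\kappa\Big(x_{\mathrm e}+\sum_{j\le\min\{rk,m\}}\chi_jv_j\Big).$$
By (5), it has the correct sign on easy samples and on types $j\le rk$. It vanishes on all other samples. Its loss therefore tends to $\hat S(rk)\log2$ as $\kappa\to\infty$. At the final output, $\hat S(rN)=0$.

(ii) Let $R_0$ bound all $|u_i|$ on the sample. If $\xi_i=\pm1$, then
$$F_i:=2\sigma(u_i+R_0\xi_i)-(u_i+R_0\xi_i)-R_0=|u_i+R_0\xi_i|-R_0=\xi_iu_i .$$
Group the types by their delay, and process the groups in increasing order. For the group with delay $B$, compute the missing features $F_i$ with $i\le rB+s$, using $r$ units per block. Then use one further block for (6), with $F=\sum_{i\le rB+s}F_i$ and with $b$ equal to the sum of the $\chi_j$ in the group. By (5), the result is $\tau y$ on this group and zero elsewhere. Type $j$ is completed by depth $B_j+s+G$.

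At each depth, use as score $\kappa$ times the sum of $x_{\mathrm e}$ and the results of the completed groups. If $j$ is the first type not completed at depth $k$, then $k<B_j+s+G$. As $\kappa\to\infty$, the loss tends to
$$\hat S(j-1)\log2\le2mp_j\log2<\beta\rho^k .$$
If all types are completed, the loss tends to zero. So a finite $\kappa$ suffices at each depth.

In architecture (I), the first network needs one state coordinate, which accumulates its hidden units. The second needs two, which accumulate the units $\sigma(u_i+R_0\xi_i)$ and the switching units. All remaining terms are linear in $x$ or are biases of hidden units. Since $d-C\ge2$, both networks are admissible. ∎

### C.3 From Networks to Subspaces

For a subspace $U\subseteq\mathbb R^{m+n}$, let $\mu(U)$ be the total probability of the addresses $\alpha$ with $\mathcal P_\alpha\cap U=\{0\}$. This number does not depend on $\tau$. A *flag* is a chain of subspaces $U_0\subset\dots\subset U_K$ with $\dim U_k=rk$.

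We truncate the loss by setting
$$\ell_\Lambda=\min\{\ell,\Lambda\},\qquad\Lambda=2^{n+1}/p_m .$$
The function $\ell_\Lambda$ is $1$-Lipschitz and satisfies
$$\tfrac12\big(\ell_\Lambda(a)+\ell_\Lambda(-a)\big)\ge\log2 .\tag{7}$$
If neither term is truncated, (7) follows from convexity of $\ell$. Otherwise it follows from $\Lambda\ge2\log2$.

**Lemma C.3.** For every $\eta>0$ there is $\tau>0$ with the following property. For every network of type (D) with scores $f_0,\dots,f_K$, there is a flag such that each $k\le K$ satisfies at least one of:

(a) $\mathbb E_{P_\tau}\,\ell_\Lambda(yf_k(x))\ge\mu(U_k)\log2-\eta$;

(b) $U_k$ is contained in a subspace $U'$ of dimension $rk+1$ with $\mu(U')=0$.

*Proof.* Suppose not. Then there are $\tau_i\to0$ and networks, indexed by $i$, for which no flag works.

For network $i$, choose a flag $(U_k^i)$ such that $U^i_k$ contains the weight vectors with which the first $rk$ hidden units read $z$. For a fixed address, these units depend on $z$ only through its orthogonal projection onto $U_k^i$. Since the head is linear, the score on address $\alpha$ has the form
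$$f^i_k(z)=F^i_{k,\alpha}\big(\operatorname{proj}_{U^i_k}z\big)+\langle h^i_k,z\rangle,\qquad h^i_k\perp U^i_k,\tag{8}$$
where $h^i_k$ does not depend on $\alpha$.

By compactness, pass to a subsequence along which the flags converge to a flag $(U_k)$. Refine it so that, for each $k$, either $h^i_k$ is bounded, or $\|h^i_k\|\to\infty$ and $h^i_k/\|h^i_k\|$ converges. We show that $(U_k)$ works for all large $i$, which is a contradiction.

Fix $k$ and omit it from the notation. Put $X^i=U^i$ in the bounded case, and $X^i=U^i\oplus\mathbb Rh^i$ in the unbounded case. Then $X^i$ converges to a subspace $X$. Choose matrices $Q_i\to Q$ whose columns are orthonormal bases of $X^i$ and $X$. In the unbounded case, let $h^i/\|h^i\|$ be the last column of $Q_i$.

*Removing the signal.* Let $\alpha$ be an address with $\mathcal P_\alpha\cap X=\{0\}$. Then $\Pi_\alpha$ is injective on $X$, so $\Sigma_i=Q_i^\top\Pi_\alpha Q_i$ converges to an invertible matrix. For large $i$, define
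$$\psi_i=\Pi_\alpha Q_i\Sigma_i^{-1}Q_i^\top\nu_\alpha,$$
with $\psi_i=0$ if $X=\{0\}$. These vectors are bounded, lie in the range of $\Pi_\alpha$, and satisfy $\nu_\alpha-\psi_i\perp X^i$. By (8),
$$f^i(\Pi_\alpha g+\tau_iy\nu_\alpha)=f^i(\Pi_\alpha g+\tau_iy\psi_i)+\tau_iy\langle h^i,\nu_\alpha-\psi_i\rangle .$$
The last term tends to zero in the bounded case and equals zero in the unbounded case.

Given $y$, the laws of $\Pi_\alpha g+\tau_iy\psi_i$ and $\Pi_\alpha g$ have total variation distance at most $\tau_i\|\psi_i\|$. Since $\ell_\Lambda$ is bounded and Lipschitz,
$$\mathbb E_{P_{\tau_i}}\big[\ell_\Lambda(yf^i)\mid\alpha\big]=\mathbb E\,\ell_\Lambda\big(yf^i(\Pi_\alpha g)\big)+o(1).\tag{9}$$
On the right, $y$ is independent of the score.

*Bounded case.* Here $X=U$. By (7), the right side of (9) is at least $\log2-o(1)$. Summing over the finitely many addresses counted by $\mu(U)$ gives (a) for large $i$.

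*Unbounded case.* If $\mu(X)=0$, then (b) holds. Otherwise, take an address $\alpha$ as above. The Gaussian vector $Q_i^\top\Pi_\alpha g$ has covariance $\Sigma_i$. The conditional variance of its last coordinate, given the others, is therefore bounded away from zero.

By (8), $f^i(\Pi_\alpha g)$ is then conditionally Gaussian with variance tending to infinity. Hence $\Pr(|f^i(\Pi_\alpha g)|\le\Lambda)\to0$. Since $\ell_\Lambda(a)=\Lambda$ for $a\le-\Lambda$, the right side of (9) is at least $\Lambda/2-o(1)$.

The address $\alpha$ has probability at least $p_m2^{-n}=2/\Lambda$. The expected loss is thus at least $1-o(1)$, which implies (a) for large $i$. ∎

### C.4 Counting Dimensions

Fix a flag and let $\pi(v,u)=u$. Define
$$d^u_k=\dim\pi(U_k),\qquad d^v_k=\dim(U_k\cap\ker\pi),\qquad j_k=\min\{j:(e_j,0)\notin U_k\}.$$
The index $j_k$ exists because $rk<m$. All three sequences are nondecreasing, and $d^u_k+d^v_k=rk$.

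Call the depth $k$ *safe* if $d_k^u\le rB_{j_k}$. Informally, the network has then not invested enough in the shared code to read any type that it still needs.

**Lemma C.4.** If $k\le K$ is safe, then alternative (b) of Lemma C.3 fails, and
$$\mu(U_k)\ge\max\Big\{S(rk),\ \big(1-\tfrac1m\big)\max\{S(d_k^v),p_{j_k}\}\Big\}.$$

*Proof.* Call type $j$ *missing* if $(e_j,0)\notin U_k$. At most $d^v_k$ types are not missing. Since the masses are nonincreasing, the missing types have total mass at least $\max\{S(d^v_k),p_{j_k}\}$.

For a missing type, $\mathcal P_{(j,\xi)}\cap U_k\ne\{0\}$ implies $\xi\in\pi(U_k)$. A subspace of $\mathbb R^{n_j}$ of dimension $b$ contains at most $2^b$ sign vectors, because some $b$ coordinates determine its elements (Odlyzko, 1988). Missing types satisfy $j\ge j_k$, so safety gives $d^u_k\le n_j-s$. Therefore
$$\Pr\big(\xi\in\pi(U_k)\mid\text{type }j\big)\le2^{d^u_k-n_j}\le2^{-s}\le1/m .$$
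This proves the second bound in the maximum.

If $d^u_k=0$, this probability is zero, and $\mu(U_k)\ge S(d^v_k)=S(rk)$. If $d^u_k\ge1$, then $p_{d^v_k+1}\ge S(d^v_k)/m$ gives
$$\big(1-\tfrac1m\big)S(d^v_k)\ge S(d^v_k+1)\ge S(rk).$$

Finally, suppose that $U'$ is as in (b). For each $j\ge j_k$ we have $\dim\pi(U')\le d^u_k+1<n_j$, so some address $(j,\xi)$ has $\xi\notin\pi(U')$. As $\mu(U')=0$, this forces $(e_j,0)\in U'$. The same inclusion holds for $j<j_k$ by definition. Thus $m\le\dim U'\le rK+1$, which is false. ∎

**Lemma C.5.** Assume (T). If $T\le K$ is the first unsafe depth, then
$$\sum_{k\in\mathcal K,\ k<T}\mu(U_k)\ge\sum_{k\in\mathcal K}S(rk)+p_m .$$

*Proof.* Put $j=j_T$ and $t=T-B_j$. Since $rT\ge d^u_T>rB_j$, we have $t>0$ and $d_T^v<rt$. Every $k<T$ is safe and satisfies $d^v_k\le rt$ and $j_k\le j$. Lemma C.4 therefore gives
$$\mu(U_k)\ge\max\Big\{S(rk),\ \big(1-\tfrac1m\big)\max\{S(rt),p_j\}\Big\}\qquad(k<T).$$
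Use the bound $S(rk)$ for the exits $k<t$, and apply (T) to the exits in $[t,T)$. ∎

### C.5 Proof of Proposition C.1

We use two standard facts.

1. A feedforward ReLU architecture with $W$ parameters and $H$ units has pseudo-dimension $O(WH)$ (Bartlett et al., 2019).
2. Let a class of functions have values in $[0,\Lambda]$ and pseudo-dimension $P$, and let $0<\eta\le\Lambda$. For an i.i.d. sample of size at least $c(P+1)(\Lambda/\eta)^3$, with $c$ absolute, all empirical means are within $\eta$ of their expectations with probability at least $3/4$. This is a weak form of the uniform convergence bounds in Anthony and Bartlett (1999, Part III).

Put $\eta=p_m/(20(K+2))$ and take $\tau$ from Lemma C.3.

Consider the functions $(x,y)\mapsto\ell_\Lambda(yf(x))$, where $f$ is a score of a network of type (D) with at most $K$ blocks. Their pseudo-dimension is polynomial in $m+n$. This follows from the first fact, since there are only two labels and $\ell_\Lambda$ is monotone.

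Apply the second fact to this class and to the indicators of the events "type $>a$". Since $m\le1/p_m$, we obtain $D_0$ with $\log D_0=O(n+\log(1/p_m))$ such that, for every $D\ge D_0$, some sample of size $D$ approximates all these expectations within $\eta$. This sample is our dataset.

For $a<m$ we have $\hat S(a)\le S(a)+\eta\le2S(a)$, and both $\hat S$ and $S$ vanish for $a\ge m$. By Lemma C.2, Assumption 2.1 holds, and
$$\gamma^{-1}\inf J_N\le\log2\sum_{k\in\mathcal K}S(rk)+(K+2)\eta .\tag{10}$$

Now take a $\delta$-suboptimal network. By Lemma A.1, we may regard it as a network of type (D). Set $f_k=0$ at depths without an exit, and take the flag from Lemma C.3. By Lemmas C.3 and C.4 and the choice of the sample, every safe exit $k\le K$ satisfies
$$\mathcal L_k\ge\mu(U_k)\log2-2\eta .\tag{11}$$

If some depth at most $K$ were unsafe, then (11) and Lemma C.5 would give
$$\gamma^{-1}J_N\ge\log2\Big(\sum_{k\in\mathcal K}S(rk)+p_m\Big)-2K\eta .$$
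Together with (10), this yields
$$J_N-\inf J_N\ge\gamma p_m\big(\log2-\tfrac3{20}\big)>\gamma p_m/2\ge\delta,$$
a contradiction. Hence all depths $k\le K$ are safe. Since $S(rk)\ge p_m$ for these depths, (11) and Lemma C.4 give $\mathcal L_k\ge S(rk)\log2-2\eta\ge S(rk)/2$ at every exit $k\le K$. ∎

### C.6 Choosing the Masses and Delays

**Proof of Theorem 3.3.** Fix $\theta>1$. All asymptotic notation refers to $K\to\infty$ with $\theta$ fixed, and is uniform in $j$ and $t$. Define
$$\varphi(a)=\sqrt{(\theta-1)K+2\lambda\theta^3a},\qquad p_j=e^{-\varphi(j/r)}.$$
Let $B_j$ be the integer part of the largest integer power of $\theta$ not exceeding $\varphi(j/r)/(\lambda\theta)$. Then
$$\frac{\varphi(j/r)}{\lambda\theta^2}-1\le B_j\le\frac{\varphi(j/r)}{\lambda\theta}.\tag{12}$$
On $[0,3K]$, the function $\varphi$ is increasing, concave and of order $\sqrt K$. Thus $B_j=\Theta(\sqrt K)$ and $G=O(1)$.

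*Condition (R).* By (12), $\log(1/p_j)-\lambda B_j\ge(1-1/\theta)\varphi(j/r)$. This is of order $\sqrt K$, whereas (R) requires it to exceed only a quantity of order $\log K$.

*Condition (T).* Put $H=K^{3/4}$. We have $\varphi'=\lambda\theta^3/\varphi=\Theta(K^{-1/2})$ on $[0,3K]$. So there is $c'>0$ such that, uniformly for $a\in[0,K+2]$,
$$\varphi(a+H)\ge\varphi(a)+c'K^{1/4},\qquad\varphi(a+2H)=(1+o(1))\varphi(a).\tag{13}$$

Fix $j$ and $t$ as in (T). With $p_i=0$ for $i>m$, write
$$\sum_{k\in\mathcal K,\ k\ge t}S(rk)=\sum_{k\in\mathcal K,\ k\ge t}\ \sum_{i>rt}p_{i+r(k-t)} .$$
A term whose index exceeds $r(t+1+H)$ is at most $S(rt)e^{-c'K^{1/4}}$ by (13), and at most $m(K+2)$ terms are nonzero. By concavity, every other term is at most $p_i\exp(-(k-t)\varphi'(t+2H))$. The exits have spacing $M$, so summing the geometric series gives
$$\sum_{k\in\mathcal K,\ k\ge t}S(rk)\le S(rt)\Big(\frac1{1-e^{-M\varphi'(t+2H)}}+o(1)\Big)=(1+o(1))\frac{\varphi(t)}{M\lambda\theta^3}\,S(rt).\tag{14}$$

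The window $[t,t+B_j)$ contains at least $B_j/M-1$ exits. By (12), the left side of (T) is at least
$$(1-o(1))\frac{\varphi(j/r)}{M\lambda\theta^2}\max\{S(rt),p_j\}.\tag{15}$$

If $t\le j/r+H$, then $\varphi(t)\le(1+o(1))\varphi(j/r)$. Hence (15) exceeds (14) by $\Omega(\sqrt K)\,S(rt)$, which is at least $p_m$ for large $K$.

If $t>j/r+H$, then $p_m\le S(rt)\le mp_je^{-c'K^{1/4}}$. The right side of (T) is then $o(p_j)$, while (15) is at least $p_j$. So (T) holds in both cases for large $K$.

*Conclusion.* Both $n$ and $\log(1/p_m)$ are $O(\sqrt K)$, so Proposition C.1 applies with $\log D_0=O(\sqrt K)$. Choose $\theta$ close enough to $1$ in terms of $\zeta$. Then, for large $K$ and all $k\le K$,
$$\varphi(k+2)+\log2\le\sqrt{2\lambda k}+\zeta\sqrt K .$$
The theorem follows from $S(rk)\ge e^{-\varphi(k+2)}$ and $p_m=e^{-\varphi(K+2)}$. ∎

**Proof of Theorem 3.4(ii).** Put $\Delta=\Delta(K)$ and $H=\lceil\sqrt{K\log K}\,\rceil$. Let all delays equal $B=\Delta+H$, so that $G=1$. Set
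$$p_j=\frac{\min\{\beta,1\}\,\rho^{B+s+1}}{2m}\,\exp\Big(-\frac{3j\log K}{rH}\Big).$$
Condition (R) holds by definition. The geometric decay of the masses gives
$$S(rk)\le K^{-3}S(rt)\qquad\text{whenever }k\ge t+H.\tag{16}$$

To verify (T), let $t+B\le K$ and subtract $\sum_{k\in\mathcal K\cap[t,t+B)}S(rk)$ from both sides. The interval $[t+H,t+B)$ contains $\Delta$ consecutive integers in $[0,K]$, and hence contains an exit. By (16), that exit leaves at least $(1-\frac1m-K^{-3})S(rt)$ on the left side.

On the right side there remain at most $K+2$ nonzero terms $S(rk)$ with $k\ge t+B$, together with $p_m\le S(rK)$. By (16), their sum is at most $(K+3)K^{-3}S(rt)$. So (T) holds for large $K$.

Finally,
$$\log(2/p_m)=\lambda(\Delta+H)+\frac{3(K+2)\log K}{H}+O(\log K)\le\lambda\Delta+c_3\sqrt{K\log K}$$
for a suitable $c_3$. Thus $p_m/2\ge\varepsilon_K$. Since $S(rk)\ge p_m$ for $k\le K$, Proposition C.1 gives the claim. ∎

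## D Scope and Limitations

The results concern the training loss of nearly global minimizers without weight decay. They make no claim about test loss or gradient dynamics, and we report no experiments.

The upper bounds use access to the input. They do not cover narrow ResNets without input skip connections, to which the more general bound (1) still applies.

The lower bounds are worst-case statements. Their datasets are constructed, depend on the target depth $K$, and have input dimension $O(K)$. Some dependence on $K$ is natural, since on a fixed finite dataset any exit that fits the data can have arbitrarily small loss. They also require the optimization error to be of at most the order of the loss level under study.

For evenly spaced exits, and for gaps much larger than $\sqrt{k\log k}$, the exponent is determined up to a factor $1+o(1)$. For the remaining placements, our upper and lower bounds on the exponent can differ by a factor of order $\log k$.
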